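# When Does Chernoff Difference Measure Fairness? A Complete Characterization of Log-Concave Error Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernoff Difference has been proposed as a measure of how privacy noise affects fairness. Its link to error rates is asymptotic, and it has been analyzed only for Gaussian data. We develop an exact theory for all log-concave class-conditional distributions, in every dimension. Our main theorem states that a curve of false negative rate against false positive rate arises from log-concave densities, up to limits, *if and only if it is concave on log–log axes*. From it we obtain a sharp converse to the Chernoff bound for a single observation: if the Bayes error is $\frac12e^{-E}$, then the Chernoff Information lies in $[E-\log(1+E),\,E]$. We also prove that Chernoff Information is convex in the variance of the privacy noise. Both conclusions fail for general data. Finally, we show that the Laplace mechanism is the least private $\varepsilon$-differentially private mechanism with log-concave outputs, and we determine, up to limits, which privacy guarantees admit log-concave canonical noise.

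## 1 Introduction

Noise added for privacy need not affect all groups equally. Nichani, Hsu, Chen and Jeong (2026) proposed to measure this effect on the data itself, through the *Chernoff Difference* (CD): the gap between the Chernoff Informations of two groups. They classified its response to noise for isotropic Gaussians and estimated it on real datasets, where it tracked the steepness of fairness–accuracy curves.

Their proposal raises two questions. Chernoff Information is the error exponent of a test that sees *many* independent observations, but each person is classified from *one* feature vector. Does CD say anything about that single decision? And beyond Gaussians, which trade-offs can occur at all?

For arbitrary data, CD can name the wrong group as disadvantaged, by any margin (Theorem 4). We give exact answers for log-concave data. This class contains Gaussians with any covariance, Laplace and logistic laws, and uniform laws on convex bodies. It also contains every bounded distribution once the noise is large enough (Lemma 1). Our contributions are the following.

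- We **characterize the error trade-offs of log-concave data**. For the polygonal trade-offs that generate the class, we find the exact dimension required (Theorem 1).
- We prove a **sharp, dimension-free converse to the Chernoff bound** for one observation (Theorem 2). It identifies CD with the log-ratio of the groups' actual error rates, up to an optimal logarithmic term.
- We prove that **Chernoff Information is convex in the noise variance** (Theorem 3). One derivative per group then bounds the effect of all further noise on CD.
- We determine the **strongest privacy guarantee shared by all log-concave $(\varepsilon,\delta)$-private mechanisms**. We also answer one question of Awan and Dong (2022), and a second one up to limits (Theorem 5).

All proofs are in the appendix.

## 2 Related Works

**Privacy and Fairness.** Differential privacy (DP) can reduce accuracy unevenly across groups (Bagdasaryan et al., 2019). Dutta et al. (2020) brought Chernoff Information to the study of fairness, and Nichani et al. (2026) added privacy noise. We adopt their setting.

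**Chernoff Information.** The bound of Chernoff (1952) is asymptotically tight for independent repetitions. Its prefactor is known in that limit (Bahadur and Ranga Rao, 1960; see Nuradha et al., 2026, for the quantum case). For one observation, the classical converse loses a factor of two in the exponent (Kailath, 1967). We are not aware of an earlier converse that avoids this loss for general log-concave pairs. Our proof uses the standard representation of divergences as mixtures of Bayes risks (Liese and Vajda, 2006).

**Trade-off Functions.** For unrestricted distributions, the possible trade-off functions are known (Dong et al., 2022), as is the extremal $(\varepsilon,\delta)$-DP mechanism (Kairouz et al., 2015). Vinterbo (2022) analyzed symmetric log-concave noise. The closest work is that of Awan and Dong (2022), who characterized the trade-offs of *one-dimensional symmetric translation* families and left the multivariate case open. We treat arbitrary log-concave pairs in any dimension. Applying Prékopa's theorem to a minimum of log-concave functions is familiar in convex geometry, where the parameter is a translation (Alonso-Gutiérrez et al., 2020). Our parameter is the prior.

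**Divergences under Gaussian Noise.** Second derivatives along the heat flow appear in Costa (1985), Wibisono and Jog (2018), and Klartag and Putterman (2021), whose calculus we adapt. Klartag and Ordentlich (2024) derive convexity for relative entropy and for power divergences of order in $(1,2]$, subject to a regularity hypothesis. They need only one of the two measures to be log-concave, but their condition excludes the orders in $(0,1)$ that define Chernoff Information. Our first-derivative formula is the known monotonicity of Carlen et al. (2004) and Bennett et al. (2008).

## 3 Problem Setting and Background

Groups $P$ and $Q$ have class-conditional distributions $(P_0,P_1)$ and $(Q_0,Q_1)$. Each group has its own, possibly randomized, classifier. We assume throughout that the two members of a pair are not mutually singular.

A *log-concave pair* consists of two distributions with log-concave densities $p_0,p_1$ on the same $\mathbb R^d$. It is a *translation pair* if one is a translate of the other.

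**Definition 1 (Trade-off function and risk profile).** The trade-off function $f(\alpha)$ of a pair is the least false negative rate (FNR) among classifiers with false positive rate (FPR) at most $\alpha$. Its risk profile is $\Lambda=\log T$, where

$$T(s)=\int\min\{e^sp_0,\;p_1\}=\min_{0\le\alpha\le1}\{e^s\alpha+f(\alpha)\},\qquad s\in\mathbb R.\tag{1}$$

The function $f$ is convex, continuous and nonincreasing, with $f(1)=0$. By convex duality, $f$ and $\Lambda$ determine each other, and a larger $\Lambda$ means a larger $f$. Directly from (1),

$$\Lambda(s)\le\min\{s,0\},\qquad \Lambda\text{ is nondecreasing},\qquad \Lambda(s)-s\text{ is nonincreasing}.\tag{2}$$

Under priors $w_0,w_1$, the Bayes error is $w_1T(\log(w_0/w_1))$. We say that pairs *converge* if their Bayes errors converge for every prior. By (2), this is locally uniform convergence of their profiles.

For example, the Laplace density $\frac12e^{-|x|}$ and its translate by $a\ge0$ have profile

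$$\lambda_a(s)=\min\Big\{s,\ \frac{s-a}2,\ 0\Big\}=\frac{s-\max\{|s|,a\}}2.\tag{3}$$

**Definition 2 (Chernoff Information and Chernoff Difference).** Let $Z(u)=\int p_0^up_1^{1-u}$. The Chernoff Information of the pair is $C=-\log\inf_{0<u<1}Z(u)$. For two groups, put $\Delta=C_P-C_Q$ and $\mathrm{CD}=|\Delta|$.

We write $R$ for the Bayes error under equal priors, and $E=\log\frac1{2R}$.

**Privacy.** Input perturbation adds $\mathcal N(0,tI)$ noise to the features, where $t$ is the parameter $\eta^2$ of Nichani et al. We write $p_{y,t}$, $C(t)$ and $\Delta(t)$ for the resulting quantities. Gaussian noise preserves log-concavity. It also creates it, by a standard computation (see Bardet et al., 2018).

**Lemma 1.** *If a distribution is supported in a ball of radius $\rho$, then its noisy version is log-concave for every $t\ge\rho^2$.*

Indeed, $-\nabla^2\log p_t(y)=t^{-1}I-t^{-2}\operatorname{Cov}(X\mid X+\text{noise}=y)$, and this covariance is at most $\rho^2I$.

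Nichani et al. calibrate the noise by $\rho=1$ and $t\ge8\log(1.25/\delta)/\varepsilon^2$. For $\varepsilon,\delta<1$ this forces $t>1$. At these noise levels, our results therefore apply to all data in the unit ball.

## 4 Which Error Trade-offs Are Log-Concave?

Call a function $\Lambda$ *polygonal* if it is concave and piecewise linear with finitely many corners, equals $s$ near $-\infty$, and equals $0$ near $+\infty$. The following is our main result.

**Theorem 1.** *For a pair of distributions on any measurable space, the following are equivalent.*

1. *The risk profile $\Lambda$ is concave.*
2. *The trade-off function is concave on log–log axes: $x\mapsto\log f(e^x)\in[-\infty,0]$ is concave on $(-\infty,0]$.*
3. *The pair is a limit of log-concave pairs, of possibly growing dimension.*
4. *The pair is a limit of log-concave translation pairs.*

*In particular, every log-concave pair satisfies 1 and 2. Moreover, a polygonal function with $k+1\ge2$ corners is the profile of a log-concave translation pair on $\mathbb R^k$, and of no log-concave pair in lower dimension.*

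A log-concave trade-off function is thus convex on linear axes and concave on logarithmic axes, and no other constraint holds in all dimensions. The two properties bound the curve from opposite sides, and the next section builds on this.

Necessity is a direct application of Prékopa's theorem. For sufficiency we use noise with density proportional to $\exp(-\max_jy_j)$ on a hyperplane. The translation vector lists the corners of the profile, and the normal to the hyperplane lists the changes of slope.

**Remark 1 (All fairness–accuracy frontiers).** The two groups' trade-off functions determine every achievable combination of their error rates. Dilating the data makes any fixed noise negligible, and irrelevant coordinates can be added to match dimensions. Hence, at any fixed noise level, the frontiers of log-concave data are, up to limits, exactly those generated by two log–log concave trade-off functions.

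## 5 Chernoff Difference as a Single-Decision Fairness Measure

For a general pair, $\frac12(E-\log2)\le C\le E$, and the factor $\frac12$ cannot be improved. Log-concavity removes it.

**Theorem 2 (Converse to the Chernoff bound).** *For every log-concave pair, in every dimension,*

$$E-\log(1+E)\ \le\ C\ \le\ E.\tag{4}$$

*Every $(E,C)$ with $E\ge0$ that satisfies (4) is attained in dimension two. More generally, if $R_w$ is the Bayes error under priors $w_0,w_1>0$, then*

$$R_w\ \le\ \inf_{0<u<1}w_0^uw_1^{1-u}Z(u)\ \le\ R_w\Big(1+\log\frac{\max\{w_0,w_1\}}{R_w}\Big).\tag{5}$$

Products of log-concave densities are log-concave, so (4) also applies to $n$ observations. Let $n^*$ be the least $n$ that achieves error at most $\frac12e^{-\ell}$, where $\ell>0$. Uniformly over pairs of distinct log-concave distributions,

$$\frac{\ell-\log(1+\ell)}{C}\le n^*\le\Big\lceil\frac{\ell}{C}\Big\rceil.$$

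For general pairs, the known uniform characterizations lose a constant factor (Pensia et al., 2024).

### 5.1 The Ratio of Error Rates

Since $\log(R_Q/R_P)=E_P-E_Q$, applying (4) to both groups gives the following.

**Corollary 1.** *At every noise level at which the four class-conditional distributions are log-concave,*

$$-\log(1+E_Q)\ \le\ \log\frac{R_Q}{R_P}-\Delta\ \le\ \log(1+E_P).$$

*Both bounds are sharp.*

Nichani et al. read CD as a multiplicative gap in error rates, in an asymptotic sense. Corollary 1 justifies that reading for one decision, with a correction of order $\log\log(1/\text{error})$.

### 5.2 The Price of Equal Opportunity

Theorem 1 also bounds the cost of lowering the disadvantaged group's FNR.

**Corollary 2.** *Let $(Q_0,Q_1)$ be a log-concave pair. Suppose that a Bayes classifier for equal priors has FPR $\alpha_0>0$ and FNR $\beta_0>0$. For every $g\ge0$, some classifier has*

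$$\mathrm{FNR}=\beta_0e^{-g},\qquad \mathrm{FPR}\le\alpha_0e^{g\beta_0/\alpha_0}.$$

*If $\alpha_0=\beta_0$, its error is at most $R_Q\cosh g$. For Laplace translation pairs and $g\le E_Q$, no classifier with that FNR does better.*

Suppose both groups' Bayes classifiers have balanced errors and $R_Q\ge R_P$. Taking $g=\log(R_Q/R_P)$ achieves equal opportunity without changing the classifier of $P$. By Corollary 1, it multiplies the error of $Q$ by at most

$$\cosh\big(\mathrm{CD}+\log(1+E_P)\big).$$

This gives a precise sense in which CD controls the steepness of the fairness–accuracy curve.

## 6 Noisy Chernoff Difference: Privacy Has Diminishing Cost

We now vary the noise. For $u\in(0,1)$ and $t>0$, let

$$\psi_u(t)=-\log\int p_{0,t}^up_{1,t}^{1-u},\qquad L=\log\frac{p_{1,t}}{p_{0,t}}.$$

Let $\mathbb E_{u,t}$ denote expectation under the density proportional to $p_{0,t}^up_{1,t}^{1-u}$.

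**Theorem 3 (Convexity in the noise).** *For every log-concave pair,*

$$\psi_u'(t)=-\frac{u(1-u)}2\,\mathbb E_{u,t}|\nabla L|^2,\qquad \psi_u''(t)\ge\frac{u(1-u)}2\,\mathbb E_{u,t}\|\nabla^2L\|_{\mathrm{HS}}^2.$$

*Consequently $C(t)=\sup_u\psi_u(t)$ is convex and nonincreasing on $(0,\infty)$. For translation pairs, $tC(t)$ is also nondecreasing.*

Each further unit of noise variance therefore costs a group no more separability than the previous unit did. If both groups are nontrivial translation pairs, doubling the variance changes $C_P/C_Q$ by a factor of at most two.

Convexity yields a diagnostic. Fix $t_0>0$, let $u$ attain $C_P(t_0)$, and put $\kappa_P=-\psi_u'(t_0)$. Define $\kappa_Q$ likewise. By Theorem 3, $\kappa_P$ is a ratio of two expectations under $p_{0,t_0}$ that involve only the density ratio and its gradient. This is the same density ratio that the estimator of Nichani et al. learns.

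**Corollary 3.** *For log-concave data and every $t\ge t_0$,*

$$-\kappa_P\,(t-t_0)\ \le\ \Delta(t)-\Delta(t_0)\ \le\ \kappa_Q\,(t-t_0).$$

*Neither coefficient can be reduced by a constant factor.*

Some assumption on the data is needed for all of these conclusions.

**Theorem 4 (General data).**

1. *For every $A>0$ there are one-dimensional data, each class a mixture of at most two Gaussians, with $C_Q\ge C_P+A$ and yet $R_Q\ge e^AR_P$.*
2. *Every continuous nonincreasing function $c:[0,b]\to[0,\infty)$ is a uniform limit of noisy Chernoff curves $C(t)$.*

In the first case, Chernoff Information favors the group that suffers far more errors. In the second, a group may be almost unaffected up to some noise level and then lose nearly all of its separability.

## 7 Log-Concave Privacy Mechanisms

Theorem 1 also applies when the pair consists of a mechanism's outputs on neighboring datasets. Call a mechanism *log-concave* if all of its output distributions have log-concave densities on a common $\mathbb R^d$. Examples are the $K$-norm mechanisms (Hardt and Talwar, 2010) and exponential mechanisms with a concave score on a convex body.

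A trade-off function is *symmetric* if it is unchanged when the two distributions are swapped. Following Awan and Dong (2022, Definition 4.1), a symmetric random vector $N$ is *canonical noise* for such an $f$, with respect to a norm, if three conditions hold:

- The trade-off function of $(N,N+w)$ is at least $f$ for every $w$ in the unit ball.
- Equality holds for some such $w$.
- For each such extremal $w$, the likelihood ratio is monotone along lines parallel to $w$.

**Theorem 5.**

1. *If a log-concave mechanism is $(\varepsilon,\delta)$-DP with $\delta<1$, then its outputs on neighboring datasets satisfy*
$$\Lambda\ge\lambda_\varepsilon+\log(1-\delta).$$
*This bound is attained. In particular, every log-concave $\varepsilon$-DP mechanism has a trade-off function at least that of the Laplace mechanism.*
2. *A symmetric trade-off function is a limit of trade-off functions that admit log-concave canonical noise if and only if it is concave on log–log axes.*

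Under $\varepsilon$-DP alone, an attacker deciding between two equally likely neighbors may err with probability as low as $1/(1+e^\varepsilon)$. Against a log-concave mechanism the error is at least $\frac12e^{-\varepsilon/2}$, so the exponent is halved. By the composition theorem of Dong et al. (2022), any adaptive sequence of log-concave pure-DP mechanisms can be accounted for as a sequence of Laplace mechanisms. Awan and Dong proved the Laplace guarantee for the $\ell_1$ and $\ell_\infty$ mechanisms.

They also asked whether the extremal $(\varepsilon,\delta)$-DP trade-off function admits log-concave canonical noise (their Example 3.7). For $\varepsilon>0$ and $\delta<1$ it does not, in any dimension. It has $T(0)=2(1-\delta)/(1+e^\varepsilon)$, which is smaller than the bound $(1-\delta)e^{-\varepsilon/2}$ of part 1. Part 2 answers, up to limits, their question of when multivariate log-concave canonical noise exists.

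## 8 Conclusion and Future Work

Log–log concavity describes the error trade-offs of log-concave data exactly. For such data, Chernoff Difference measures the disparity in single decisions, and each group's separability decays convexly with noise.

The theory has limits. It does not cover well-separated mixtures at low noise, and Corollary 1 is informative mainly when errors are small. Group-blind classifiers would require a version of Theorem 1 for four distributions at once, which we do not have. We also do not know whether Chernoff Information is convex in the full covariance matrix of the noise.

# Appendix

Appendix A states the known results that we use. Appendices B to F prove Theorems 1 to 5 in order, together with their corollaries.

## A Background on Log-Concavity

**Fact 1 (Prékopa, 1973).** If $F(s,x)$ is jointly log-concave, then $s\mapsto\int F(s,x)\,dx$ is log-concave.

**Fact 2 (Equality in Prékopa–Leindler; Dubuc, 1977).** Suppose probability densities on $\mathbb R^d$ satisfy $m(\frac{x+y}2)\ge\sqrt{m_-(x)m_+(y)}$ for all $x,y$. Then there is a vector $b$ with $m_\pm(x)=m(x\mp b)$ almost everywhere.

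**Fact 3 (Brascamp and Lieb, 1976).** For a probability density proportional to $e^{-V}$ with $V$ smooth and $\nabla^2V\succ0$, and smooth square-integrable $h$,
$$\operatorname{Var}h\le\mathbb E\,[\nabla h^\top(\nabla^2V)^{-1}\nabla h].$$

**Fact 4 (Klartag and Putterman, 2021, Lemma 2.2).** If $p$ is a log-concave density, every space-time derivative of $\log p_t(x)$ grows at most polynomially in $x$, locally uniformly in $t>0$.

**Fact 5 (Nesterov, 2004, Theorem 2.1.5).** If $0\preceq\nabla^2U\preceq t^{-1}I$ and $u\in[0,1]$, then
$$uU(x)+(1-u)U(y)\ge U(ux+(1-u)y)+\tfrac{t\,u(1-u)}2|\nabla U(x)-\nabla U(y)|^2.$$

## B Proof of Theorem 1

### B.1 Necessity: 4 ⇒ 3 ⇒ 1

The first implication is trivial. For a log-concave pair, $\min\{e^sp_0(x),p_1(x)\}$ is a minimum of two jointly log-concave functions of $(s,x)$, so it is jointly log-concave. By Fact 1, $\Lambda$ is concave. Concavity passes to limits.

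### B.2 Sufficiency: 1 ⇒ 4

**Polygonal profiles.** Let $\Lambda$ be polygonal with corners $s_0<\dots<s_k$, and let its slope drop by $\theta_j>0$ at $s_j$. Its behavior near $\pm\infty$ gives

$$\Lambda(s)=-\sum_j\theta_j(s_j-s)_+,\qquad\sum_j\theta_j=1,\qquad\sum_j\theta_js_j=0.\tag{6}$$

If $k=0$, two identical densities have this profile. Otherwise define

$$H=\{y\in\mathbb R^{k+1}:\theta\cdot y=0\},\qquad M(y)=\max_jy_j.$$

The function $M$ is convex, positively homogeneous, and positive on $H\setminus\{0\}$. Hence $c=\int_He^{-M}$ is finite. By (6), the vector $\mathbf s=(s_0,\dots,s_k)$ lies in $H$. So

$$p_1(y)=c^{-1}e^{-M(y)},\qquad p_0(y)=p_1(y+\mathbf s)$$

is a log-concave translation pair on $H\cong\mathbb R^k$.

For any $a\in\mathbb R^{k+1}$, the vector $a'=a-(\theta\cdot a)\mathbf 1$ lies in $H$, and $M(y+a)=M(y+a')+\theta\cdot a$. Translation invariance of Lebesgue measure on $H$ gives

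$$c^{-1}\int_He^{-M(y+a)}\,dy=e^{-\theta\cdot a}.$$

Now $\min\{e^sp_0(y),p_1(y)\}=c^{-1}e^{-M(y+a)}$ with $a_j=(s_j-s)_+$. The profile of the pair is therefore $-\theta\cdot a=\Lambda(s)$.

**General profiles.** Let $\Lambda$ be a concave profile. By (2), its supergradients lie in $[0,1]$. For each $r\in\frac1n\mathbb Z\cap[-n,n]$, choose a line $\ell_r$ through $(r,\Lambda(r))$ whose slope lies in $(0,1)$ and is within $n^{-2}$ of a supergradient at $r$. Then

$$\Lambda_n(s)=\min\{s,\ 0,\ \min_r\ell_r(s)\}$$

is polygonal. For $|s|\le n$, every line satisfies $\ell_r(s)\ge\Lambda(s)-2/n$. The line at the grid point nearest to $s$ satisfies $\ell_r(s)\le\Lambda(s)+1/n$. Together with (2), this gives $\Lambda_n\to\Lambda$.

### B.3 Log–log concavity: 1 ⇔ 2

**Assume 1.** For $\alpha\in(0,1]$ and $\beta>0$, we claim that

$$\beta\le f(\alpha)\iff e^s\alpha+\beta\le T(s)\ \text{ for some }s.$$

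The backward direction follows from (1). For the forward direction, $f(\alpha)>0=f(1)$, so $f$ has a supporting line at $\alpha$ with finite negative slope $-e^s$. For this $s$, $T(s)=e^s\alpha+f(\alpha)$.

The hypograph of $x\mapsto\log f(e^x)$ is therefore the projection of

$$\{(x,y,s):x\le0,\ \log(e^{s+x}+e^y)\le\Lambda(s)\}.$$

This set is convex, which proves 2.

**Assume 2.** Fix $r$, let $\alpha_0$ attain the minimum in (1) at $s=r$, and put $\beta_0=f(\alpha_0)$ and $\pi=e^r\alpha_0/T(r)$. We show that

$$T(s)\le T(r)e^{\pi(s-r)}\quad\text{for all }s.\tag{7}$$

If $\alpha_0=0$ or $\beta_0=0$, this follows by using $\alpha_0$ in (1).

Otherwise $\alpha_0\in(0,1)$, and log–log concavity gives a number $\nu$ with $f(\alpha)\le\beta_0(\alpha/\alpha_0)^{-\nu}$. Optimality of $\alpha_0$ gives $f(\alpha)\ge\beta_0-e^r(\alpha-\alpha_0)$. These two smooth bounds touch at $\alpha_0$, so their slopes agree there. Thus

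$$f(\alpha)\le\beta_0(\alpha/\alpha_0)^{-\nu},\qquad\nu=\frac{e^r\alpha_0}{\beta_0}=\frac\pi{1-\pi}.\tag{8}$$

Using $\alpha=\alpha_0e^{-(1-\pi)(s-r)}$ in (1) and (8) gives (7). If this $\alpha$ exceeds $1$, use $T(s)\le e^s\le e^s\alpha$ instead.

By (7), $\Lambda$ has a supporting line from above at every point, so it is concave.

### B.4 The minimal dimension

Suppose a log-concave pair on $\mathbb R^d$ has the profile (6), with $k\ge1$. We construct $k$ linearly independent vectors in $\mathbb R^d$.

**One point for each corner.** Since $T(s_0)=e^{s_0}$ and $T(s_k)=1$, we have $e^{s_0}p_0\le p_1\le e^{s_k}p_0$ almost everywhere. The two supports thus have a common interior $K$, on which $\log p_0$, $\log p_1$ and $L=\log(p_1/p_0)$ are locally Lipschitz.

The one-sided derivatives of $T$ at $s$ differ by $e^sP_0(L=s)$. Hence each set $\{L=s_j\}$ has positive measure. A locally Lipschitz function is differentiable almost everywhere, and its gradient vanishes almost everywhere on each level set. We may therefore choose $x_j\in K$ with

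$$L(x_j)=s_j,\qquad\nabla\log p_0(x_j)=\nabla\log p_1(x_j)=:z_j.$$

**One vector for each edge.** Fix $i\in\{1,\dots,k\}$ and let $\pi_i$ be the slope of $\Lambda$ on $J=(s_{i-1},s_i)$. The probability densities

$$m_s=\min\{e^sp_0,p_1\}/T(s)$$

are jointly log-concave on $J\times\mathbb R^d$, because $\log T$ is affine on $J$. By Fact 2, whenever $s\pm h\in J$, the densities $m_{s\pm h}$ are translates of $m_s$ by opposite vectors.

The mean of $m_s$ is thus midpoint-affine in $s$. It is also continuous, so it is affine, with some derivative $v_i$. It follows that $m_{s+h}(x+hv_i)=m_s(x)$ for almost every $x$. By continuity, this holds at $x=x_j$ for all small $h$.

**Independence.** Near $(s,x_j)$, the minimum defining $m_s$ equals $e^sp_0$ if $j\ge i$, and $p_1$ if $j<i$. Taking the logarithmic derivative of the last identity at $h=0$ gives

$$z_j\cdot v_i=\pi_i-\mathbf 1\{j\ge i\}.$$

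Hence $(z_{j-1}-z_j)\cdot v_i=\mathbf 1\{i=j\}$ for $1\le i,j\le k$. The vectors $v_1,\dots,v_k$ are linearly independent, and $d\ge k$. ∎

## C Proofs of Theorem 2 and Corollary 2

**The inequalities.** The first inequality in (5) is Chernoff's bound, $\min\{a,b\}\le a^ub^{1-u}$.

For the second, direct integration gives $\int\min\{e^sa,b\}e^{-us}\,ds=a^ub^{1-u}/(u(1-u))$ for $a,b\ge0$. By Tonelli's theorem,

$$Z(u)=u(1-u)\int_{\mathbb R}T(s)e^{-us}\,ds.\tag{9}$$

Let $r=\log(w_0/w_1)$. By Theorem 1, $\Lambda$ has a supergradient $\pi\in[0,1]$ at $r$. Put $\tau=T(r)e^{-\pi r}$. Then $\tau\le1$ by (2), and

$$R_w=w_0^\pi w_1^{1-\pi}\tau,\qquad T(s)e^{-\pi s}\le\min\{e^{(1-\pi)s},\ \tau,\ e^{-\pi s}\}.$$

Suppose $0<\pi<1$. For $0<y<\tau$, the minimum on the right exceeds $y$ on an interval of length $\log(1/y)/(\pi(1-\pi))$. So (9) gives

$$Z(\pi)\le\int_0^\tau\log\frac1y\,dy=\tau\Big(1+\log\frac1\tau\Big).$$

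Multiplying by $w_0^\pi w_1^{1-\pi}$ and using $1/\tau\le\max\{w_0,w_1\}/R_w$ proves (5).

If $\pi=0$, then $T(r)=T(+\infty)=P_1(p_0>0)=\lim_{u\downarrow0}Z(u)$, so the infimum in (5) is at most $R_w$. The case $\pi=1$ is symmetric. Equal priors give (4).

**Sharpness.** If an isometry swaps the two distributions, then $Z(u)=Z(1-u)$. Since $Z$ is convex, $C=-\log Z(\frac12)$ in that case.

A Laplace pair with shift $2a$ has $E=a$. By (3) and (9), it has $C=a-\log(1+a)$. Two uniform laws on unit intervals with overlap $e^{-b}$ have $E=C=b$. Taking the product with this uniform pair multiplies both $T$ and $Z$ by $e^{-b}$. The product therefore has

$$E=a+b,\qquad C=E-\log(1+a).$$

As $a$ ranges over $[0,E]$, this covers (4). ∎

**Proof of Corollary 2.** Apply (8) with $r=0$, so that $\nu=\alpha_0/\beta_0$. At $\alpha=\alpha_0e^{g/\nu}$ it gives $f(\alpha)\le\beta_0e^{-g}$. If this $\alpha$ exceeds $1$, use the classifier that always predicts $1$. Randomly changing some positive predictions to negative then raises the FNR to exactly $\beta_0e^{-g}$ without raising the FPR.

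If $\alpha_0=\beta_0=R_Q$, the error is at most $\frac12R_Q(e^g+e^{-g})$. For a Laplace pair, threshold tests are optimal, and every threshold between the two centers has $\mathrm{FPR}\cdot\mathrm{FNR}=R_Q^2$. These thresholds cover the range $g\le E_Q$. ∎

## D Proofs of Theorem 3 and Corollary 3

We prove a more general statement at no extra cost. It shows that, for log-concave inputs, every geometric Brascamp–Lieb functional is log-concave in time along the heat flow.

**Theorem D.1.** *Let $\Pi_1,\dots,\Pi_n$ be orthogonal projections on $\mathbb R^d$, and let $c_i>0$ satisfy $\sum_ic_i\Pi_i=I$. Let $p_i$ be a log-concave density on the range of $\Pi_i$, with noisy version $p_{i,t}$. Define*

$$U_i(x)=-\log p_{i,t}(\Pi_ix),\qquad V=\sum_ic_iU_i,\qquad g_i=\nabla U_i-\Pi_i\nabla V,$$

*and $\psi(t)=-\log\int e^{-V}$. With expectations under the density proportional to $e^{-V}$,*

$$\psi'=-\frac12\sum_ic_i\,\mathbb E|g_i|^2,\qquad\psi''\ge\frac12\sum_ic_i\,\mathbb E\|\nabla g_i\|_{\mathrm{HS}}^2.$$

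*Proof.* A log-concave density decays exponentially. Hence so does $e^{-V}$, locally uniformly in $t>0$. Together with Fact 4, this justifies every differentiation under the integral and every integration by parts below.

Write $A_i=\nabla^2U_i\succeq0$, and note that $A_i=A_i\Pi_i$. Define

$$G=\sum_ic_i|g_i|^2,\qquad S=\sum_ic_i\,g_i^\top A_ig_i.$$

From $\sum_ic_i\Pi_i=I$ we obtain

$$\sum_ic_i\Pi_ig_i=\sum_ic_ig_i=0,\qquad G=\sum_ic_i|\nabla U_i|^2-|\nabla V|^2.\tag{10}$$

*Step 1: the first derivative.* The heat equation reads $\partial_tU_i=\frac12\operatorname{tr}A_i-\frac12|\nabla U_i|^2$. Write $\mathcal L=\frac12\operatorname{tr}\nabla^2$. Summing over $i$ and using (10),

$$\partial_te^{-V}=\mathcal Le^{-V}+\tfrac12Ge^{-V}.$$

Integrating gives $\psi'=-\frac12\mathbb EG$.

Let $\mathcal D=\partial_t-\mathcal L+\nabla V\cdot\nabla$. Integration by parts gives $2\,\mathbb E\mathcal LG=\mathbb E[\nabla V\cdot\nabla G]$. Therefore

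$$\frac d{dt}\mathbb EG=\mathbb E[\partial_tG+\mathcal LG]+\tfrac12\operatorname{Var}G=\mathbb E\,\mathcal DG+\tfrac12\operatorname{Var}G.\tag{11}$$

*Step 2: the second derivative.* Differentiating the equation for $U_i$ in space gives

$$\mathcal D\nabla U_i=-A_i\nabla U_i+A_i\nabla V=-A_ig_i.$$

Hence $\mathcal Dg_i=-A_ig_i-\Pi_i\mathcal D\nabla V$. Also, $\mathcal D|g_i|^2=2g_i\cdot\mathcal Dg_i-\|\nabla g_i\|_{\mathrm{HS}}^2$. When we sum over $i$, the terms containing $\mathcal D\nabla V$ cancel by (10), leaving

$$\mathcal DG=-2S-\sum_ic_i\|\nabla g_i\|_{\mathrm{HS}}^2.$$

By (11),

$$\psi''=\frac12\sum_ic_i\,\mathbb E\|\nabla g_i\|_{\mathrm{HS}}^2+\mathbb ES-\frac14\operatorname{Var}G.\tag{12}$$

*Step 3: the variance.* The same cancellation gives

$$\nabla G=2\sum_ic_i\big(A_i-\nabla^2V\,\Pi_i\big)g_i=2\sum_ic_iA_ig_i.$$

Since $\nabla^2V=\sum_ic_iA_i$ and each $A_i\succeq0$, the Cauchy–Schwarz inequality yields

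$$(\xi\cdot\nabla G)^2\le4S\;\xi^\top\nabla^2V\,\xi\qquad\text{for all }\xi.$$

Thus $\nabla G^\top(\nabla^2V+\epsilon I)^{-1}\nabla G\le4S$ for every $\epsilon>0$. Apply Fact 3 to the potential $V+\frac\epsilon2|x|^2$ and let $\epsilon\to0$. By dominated convergence, $\operatorname{Var}G\le4\,\mathbb ES$. Substituting into (12) completes the proof. ∎

**Proof of Theorem 3.** Take $\Pi_0=\Pi_1=I$ and $(c_0,c_1)=(u,1-u)$. Then $g_0=(1-u)\nabla L$ and $g_1=-u\nabla L$, which gives both formulas. A supremum of convex nonincreasing functions is convex and nonincreasing.

For a translation pair, write $U_1=U$ and $U_0=U(\cdot-v)$. Log-concavity and the Hessian formula below Lemma 1 give $0\preceq\nabla^2U\preceq t^{-1}I$. By Fact 5,

$$V(x)\ge U(x-uv)+\tfrac t2G(x).$$

Hence $\int e^{tG/2}e^{-V}\le1$, that is, $\mathbb Ee^{tG/2}\le e^{\psi_u}$. Jensen's inequality gives $-t\psi_u'=\frac t2\mathbb EG\le\psi_u$. So each $t\psi_u(t)$ is nondecreasing, and so is their supremum $tC(t)$. ∎

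**Proof of Corollary 3.** Let $u$ attain $C_P(t_0)$. By monotonicity and convexity,

$$C_P(t_0)\ge C_P(t)\ge\psi_u(t)\ge C_P(t_0)-\kappa_P(t-t_0).$$

The same holds for $Q$, and subtracting gives the bounds.

For sharpness, the noisy Laplace density equals $\frac12e^{t/2-|x|}h_t(x)$, where $0<h_t\le1$ and $h_t(x)\to1$ as $|x|\to\infty$. For a shift $a\to\infty$, it follows that $Z(\frac12)=(1+o(1))\frac a2e^{(t-a)/2}$. Thus $C(t)-C(t_0)\to-\frac12(t-t_0)$ for every $t>0$, and convexity gives $\kappa\to\frac12$. Giving the other group identical classes attains either bound in the limit. ∎

## E Proof of Theorem 4

Both parts use one construction. Let $A_+$ and $A_-$ be distributions exchanged by $x\mapsto-x$. For $\rho\in(0,\frac12]$, put

$$P_0=(1-\rho)A_++\rho A_-,\qquad P_1=\rho A_++(1-\rho)A_-.\tag{13}$$

By symmetry, $C=-\log Z(\frac12)$. Both $Z(\frac12)$ and $R$ are uniformly continuous in total variation. Hence:

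- If $\mathrm{TV}(A_+,A_-)\to1$, then $R\to\rho$ and $C\to-\frac12\log(4\rho(1-\rho))$.
- If $\mathrm{TV}(A_+,A_-)\to0$, then $C\to0$.

**Part 1.** Take $\rho=\frac12e^{-\ell}$ and $A_\pm=\mathcal N(\pm m,1)$. As $m\to\infty$, we have $E_P\to\ell$ and $\lim C_P\le\ell/2$. Let $Q$ be a Gaussian translation pair with $E_Q=3\ell/4$. By Theorem 2, $C_Q\ge3\ell/4-\log(1+\ell)$. Choosing $\ell$ large and then $m$ large makes both $C_Q-C_P$ and $E_P-E_Q$ exceed $A$.

**Part 2.** Choose a grid $0=t_0<\dots<t_k=b<t_{k+1}$ and set $c(t_{k+1})=0$. For each $j\le k$ we build a block of coordinates whose signal survives noise $t_j$ but not noise $t_{j+1}$.

Let $\gamma_t$ be the $\mathcal N(0,t)$ density, and let $\sigma_t=t/(1+t)$. After noise $t$, the densities $\gamma_1(x)(1\pm\sin\omega x)$ become

$$\gamma_{1+t}(x)\,(1\pm\zeta(x)),\qquad\zeta(x)=e^{-\omega^2\sigma_t/2}\sin\frac{\omega x}{1+t}.$$

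For this pair, $Z(\frac12)=\mathbb E\sqrt{1-\zeta^2}$, with expectation under $\gamma_{1+t}$. This lies between $1-\mathbb E\zeta^2$ and $1-\frac12\mathbb E\zeta^2$. As $\omega\to\infty$, $\mathbb E\zeta^2\sim\frac12e^{-\omega^2\sigma_t}$.

Fix $\sigma$ strictly between $\sigma_{t_j}$ and $\sigma_{t_{j+1}}$. Let $A_\pm$ be the products of $\lceil e^{\omega^2\sigma}\rceil$ copies of the two densities. As $\omega\to\infty$, their total variation distance tends to $1$ at each noise level $t\le t_j$, and to $0$ at each level $t\ge t_{j+1}$.

Let block $j$ be the pair (13), with $\rho$ chosen so that

$$-\tfrac12\log(4\rho(1-\rho))=c(t_j)-c(t_{j+1}).$$

Take the product of all blocks. It is again symmetric, and $-\log Z(\frac12)$ is additive over products. So $C(t_i)\to c(t_i)$ for each $i\le k$. Both functions are nonincreasing and $c$ is continuous, so refining the grid gives uniform approximation. ∎

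## F Proof of Theorem 5

**Part 1.** For any pair, $T(\varepsilon)=1-\sup_B\{P_1(B)-e^\varepsilon P_0(B)\}$, where $B$ ranges over events. Applying the definition of DP in both directions gives

$$\Lambda(\varepsilon)\ge\log(1-\delta),\qquad\Lambda(-\varepsilon)\ge-\varepsilon+\log(1-\delta).$$

On $[-\varepsilon,\varepsilon]$ the claim follows from the concavity of $\Lambda$. Outside that interval it follows from (2).

For equality, take the product of a Laplace pair with shift $\varepsilon$ and two uniform laws on unit intervals with shift $\delta$. Its profile is $\lambda_\varepsilon+\log(1-\delta)$, so it is $(\varepsilon,\delta)$-DP.

**Part 2.** Necessity follows from Theorem 1.

For sufficiency, symmetry of the trade-off function means that $\Lambda(s)=s+\Lambda(-s)$. Take the polygonal approximations $\Lambda_n$ from Appendix B.2. The functions $\frac12(\Lambda_n(s)+s+\Lambda_n(-s))$ also converge to $\Lambda$. By (3) and (6), each has the form $\sum_j\theta_j\lambda_{|s_j|}$. It suffices to approximate one such function.

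Let $N$ have density $e^{-\|x\|_\infty}/(2^dd!)$ on $\mathbb R^d$. This is the noise of Steinke and Ullman (2016). For the pair $(N,N+v)$, the layer-cake formula gives

$$T_v(s)=\frac1{2^dd!}\int_0^\infty e^{-r}\operatorname{vol}\{x:\|x\|_\infty\le r+s,\ \|x-v\|_\infty\le r\}\,dr.$$

The set in the integrand is a box with side lengths $2(r+\lambda_{|v_i|}(s))_+$. If $\Gamma$ has the Gamma distribution with shape $d+1$ and scale $1$, then

$$T_v(s)=\mathbb E\prod_{i=1}^d\Big(1+\frac{\lambda_{|v_i|}(s)}\Gamma\Big)_+.\tag{14}$$

As $d\to\infty$, choose $v$ with positive, uniformly bounded entries whose empirical distribution converges to the law that puts mass $\theta_j$ at $|s_j|$. Every factor in (14) lies in $[0,1]$, and $\Gamma/d\to1$ in probability. By bounded convergence,

$$T_v(s)\to\exp\sum_j\theta_j\lambda_{|s_j|}(s).$$

It remains to check that $N$ is canonical noise for the trade-off function of $(N,N+v)$. Use the norm $\|w\|=\max_i|w_i|/v_i$. The right side of (14) is nonincreasing in each $|v_i|$, so $T_w\ge T_v$ whenever $\|w\|\le1$, with equality at $w=v$. The vector $N$ is symmetric. Its density is positive and log-concave, so the likelihood ratio of $(N,N+w)$ is monotone along every line parallel to $w$. ∎
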